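\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\wH}{\omega^{\textnormal{H}}}
\newcommand{\kLP}{k_{\textnormal{LP}}}
\newcommand{\kG}{k_{\textnormal{GJR}}}
\newcommand{\kopt}{k_{\textnormal{opt}}^{(q)}}
\newcommand{\Rp}{R_{\textnormal{part}}}

\title{Local Syndromes and LP Bounds for Codes with Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

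\begin{document}

\begin{abstract}
We derive an LP bound for the dimension of a linear locally recoverable code from the weights of its local syndromes. The bound is never weaker than that of Gruica, Jany and Ravagnani. For distance $3$ it equals the optimal dimension for every field size $q$, length $n$ and locality $r$. For distances $5$ and $6$ and any fixed $q$ and $r$, it does so for almost all $n$. We also find the optimal dimension of binary linear codes of distance $4$ for all $n$ and $r$, and the asymptotic maximum size of nonlinear codes of distance $5$ and $6$ for fixed $q$ and $r$.

We then show that the assumption of disjoint repair groups, made in the LP bound of Hu, Tamo and Barg, is often no restriction. For fixed $q$, $r$ and distance, and for all but $O(\log N)$ of the lengths $n\le N$ divisible by $r+1$, every largest code has disjoint groups. Codes with disjoint groups also attain the optimal asymptotic rate if the relative distance is small enough or the field is large enough.
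\end{abstract}

\maketitle

\section{Introduction}

A distributed storage system should be able to replace one failed server cheaply, and to survive the occasional loss of several. Locally recoverable (LRC) codes were designed to meet both demands~\cite{Gopalan,TB}. In such a code of length $n$ over $\F_q$, the locality $r$ bounds the number of servers contacted in a single repair, while the minimum distance $d$ governs the protection against multiple failures.

The basic problem is to find the largest dimension compatible with $(q,n,d,r)$. The standard estimates are the Singleton-type bound of~\cite{Gopalan} and the shortening bound of~\cite{CM}. Linear programming was first applied to codes whose coordinates split into disjoint repair groups of equal size~\cite{HTB,ABHMT}. Gruica, Jany and Ravagnani~\cite{GJR,GJR2} obtained an LP bound for linear codes without this assumption, using a MacWilliams-type identity for a refined weight distribution. Li, Wei and Xiong~\cite{LWX} extended it to nonlinear codes. Kang and Xiong~\cite{KX} gave a finer program, which yields the exact optimal dimension for twelve parameter sets. These three programs examine one recovery set at a time.

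In this paper we examine a whole covering family of local parity checks at once. We count vectors by their weight and by the weight of their syndrome with respect to this family. This leads to an LP bound of polynomial size for linear codes, Theorem~\ref{thm:lp}. It is at least as strong as the bound of~\cite{GJR} for all parameters, and for fixed $q,d,r$ it is smaller by at least $n/(r+1)-O(\sqrt n)$.

The main feature of the new bound is that it is exact on large parameter ranges. For $d=3$ it gives the optimal dimension for all $q,n,r$ (Theorem~\ref{thm:d3}). For $d\in\{5,6\}$ and any fixed $q,r$, it gives the optimal dimension for all $n$ outside a set of density zero (Theorem~\ref{thm:d56}). A refinement of the underlying counting argument settles the binary linear case with $d=4$ for all $n,r$ (Theorem~\ref{thm:d4}). To our knowledge, the optimum at these distances was previously known for special families and small parameters only; see for instance~\cite{HYUS,SKA,LXY,WZL,FS,Kurz}.

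Our second contribution concerns arbitrary distances, and both linear and nonlinear codes. The programs of~\cite{GJR,LWX,KX} avoid the disjointness assumption of~\cite{HTB,ABHMT}, and we prove that this assumption often costs nothing. For fixed $q,d,r$, every largest code has disjoint groups, except at $O(\log N)$ of the lengths $n \le N$ divisible by $r+1$ (Theorem~\ref{thm:fixed}). For relative distance $\delta$, the optimal rates with and without the assumption coincide if $\delta$ is small in terms of $q$ and $r$, or if $q$ is large in terms of $r$ and $\delta$ (Theorem~\ref{thm:rate}). In these cases every upper bound for disjoint groups holds in general. The same method gives, for fixed $q,r$ and $d\in\{5,6\}$, the largest size of a nonlinear code up to a factor $1+o(1)$ (Theorem~\ref{thm:nonlinear}).

\section{Preliminaries}

In what follows $q$ is a prime power, $r\ge1$ and $d\ge 2$ are integers, and $[n]=\{1,\dots,n\}$. A \emph{code} is a non-empty set $\mC\subseteq\F_q^n$, and it is \emph{linear} if it is a subspace. It has \emph{distance at least} $d$ if any two distinct codewords differ in at least $d$ coordinates. We write $\wH$ for the Hamming weight and $\pi_S$ for the projection onto the coordinates in~$S$.

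\begin{definition}
A code $\mC\subseteq\F_q^n$ has \emph{locality} $r$ if each $i\in[n]$ has a \emph{recovery set} $S_i\subseteq[n]\setminus\{i\}$ of size at most $r$, meaning that $\pi_{S_i}(x)$ determines $x_i$ for $x\in\mC$.
\end{definition}

A linear code has locality $r$ if and only if the supports of its dual codewords of weight at most $r+1$ cover $[n]$; see~\cite{GXY,GJR}.

\begin{notation}
Among the codes of length $n$, distance at least $d$ and locality $r$, let $A_q(n,d,r)$ be the largest size, and let $k_q(n,d,r)$ be the largest dimension of a linear one. Without the locality condition, the largest dimension is $\kopt(n,d)$. We put $m_0=\lceil n/(r+1)\rceil$.
\end{notation}

To \emph{shorten} a code on a set $S$ is to take a largest fibre of $\pi_S$ (the kernel, for a linear code) and delete the coordinates in $S$. This divides the size by at most $|\pi_S(\mC)|$, and it preserves the locality and the lower bound on the distance.

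Until the end of Section~\ref{sec:appl} we assume $n\ge d$, so that $k_q(n,d,r)\ge1$. A coordinate that vanishes on a non-zero linear code can be replaced by a copy of one that does not. Hence $k_q(n,d,r)$ and $\kopt(n,d)$ are attained by \emph{non-degenerate} codes, that is, codes without identically zero coordinates.

The \emph{Krawtchouk coefficient} $K_i^n(a)$ is the coefficient of $z^i$ in $(1+(q-1)z)^{n-a}(1-z)^a$. It equals $\sum_{\wH(x)=i}\chi(x\cdot y)$ for any $y\in\F_q^n$ of weight $a$ and any non-trivial additive character~$\chi$. We will use the following standard identities~\cite{MS}:
\begin{gather}
K_1^n(a)=(q-1)n-qa,\qquad 2K_2^n=(K_1^n)^2-(q-2)K_1^n-(q-1)n, \label{eq:K12}\\
\sum_{j=0}^m K_c^m(j)K_j^m(b)=\begin{cases}q^m&\text{if } b=c,\\ 0&\text{otherwise,}\end{cases}\label{eq:orth}\\
(q-1)(n-a)K_i^n(a+1)+(q-2)aK_i^n(a)+aK_i^n(a-1)=K_1^n(i)K_i^n(a).\label{eq:diff}
\end{gather}

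We next recall the bounds with which we compare our results.

\begin{theorem}[see~\cite{Gopalan,CM}]\label{thm:old}
The number $k=k_q(n,d,r)$ satisfies
\[
k+\left\lceil \frac kr\right\rceil\le n-d+2\qquad\text{and}\qquad k\le\min_{0\le t\le n/(r+1)}\left\{rt+\kopt(n-t(r+1),d)\right\}.
\]
\end{theorem}

\begin{theorem}[see~\cite{GJR}]\label{thm:gjr}
For real variables $a_{ij}$ with $i,j\in[n]$, put $\bar a_0=1$ and $\bar a_s=\sum_j a_{sj}/s$ for $s\in[n]$. Reading all undefined terms as zero, let
\[
a_{ij}^\perp=\sum_{s=0}^nK_i^n(s)\left[\bar a_s-\frac{(q-1)(\bar a_{s-1}-a_{s-1,j})+\bar a_s+a_{s+1,j}+(q-2)a_{sj}}{q}\right].
\]
Let $\nu^*$ be the minimum of $\sum_{s=0}^n\bar a_s$ subject to $a_{ij}\ge0$, $a_{1j}=0$, $\sum_{s\le r+1}a_{sj}\ge q-1$ and $a_{ij}^\perp\ge0$ for all $i,j$, with $a_{ij}^\perp=0$ for $i<d$. Then
\[
k_q(n,d,r)\le \kG:=n-\lceil\log_q\nu^*\rceil.
\]
\end{theorem}

Finally, we record the usual Gilbert--Varshamov argument.

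\begin{lemma}\label{lem:gv}
A linear code with at most $V$ words of weight less than $d$ has a subspace of codimension at most $\lceil\log_qV\rceil$ and distance at least $d$. In particular, codimension at most $d\log_q(qn)$ always suffices.
\end{lemma}

\begin{proof}
Impose $g=\lceil\log_qV\rceil$ random linear equations. The expected number of non-zero words of weight less than $d$ that survive is at most $(V-1)q^{-g}<1$. For the last claim take $V=(qn)^{d-1}$.
\end{proof}

\section{A Duality Theory for Local Syndromes}\label{sec:dual}

This section introduces the invariants on which our linear program is built, and proves the relations among them that Section~\ref{sec:appl} requires.

\begin{definition}
Let $\mC\le\F_q^n$ be a linear code with locality $r$. A \emph{local matrix} of $\mC$ is a matrix $H$ whose rows are words of $\mC^\perp$ of weight at most $r+1$, which has no zero column, and which acquires a zero column when any row is deleted. The \emph{local syndrome} of $x\in\F_q^n$ is $Hx^\top$.
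\end{definition}

Every such code has a local matrix, given by a minimal covering family of dual codewords. Let $m$ be its number of rows. Each row is the only non-zero one in some column, so
\begin{equation}\label{eq:sandwich}
\wH(u)\le\wH(uH)\le(r+1)\,\wH(u)\qquad\text{for all }u\in\F_q^m.
\end{equation}
In particular $H$ has rank $m$, and $m_0\le m\le n-\dim\mC$.

\begin{notation}
For $0\le i,a\le n$ and $0\le j,b\le m$, let $V_j=\binom mj(q-1)^j$ and
\begin{align*}
Z_{ij}(H)&=|\{x\in\F_q^n\mid \wH(x)=i,\ \wH(Hx^\top)=j\}|,\\
T_{ab}(H)&=|\{u\in\F_q^m\mid \wH(uH)=a,\ \wH(u)=b\}|.
\end{align*}
For any real array $(t_{ab})$ with the same index ranges, we write
\[
t_{ij}^\perp=q^{-m}\sum_{a=0}^n\sum_{b=0}^mK_i^n(a)K_j^m(b)\,t_{ab}.
\]
We call $(t_{ab})$ \emph{admissible} if it is non-negative, $t_{ab}=0$ unless $b\le a\le(r+1)b$, and $\sum_at_{ab}=V_b$ for all $b$.
\end{notation}

\begin{theorem}\label{thm:dual}
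Let $H$ be a local matrix, with $m$ rows, of a linear code $\mC$ of distance at least $d$. The array $t_{ab}=T_{ab}(H)$ is admissible, and the following hold.
\begin{enumerate}
\item $Z_{ij}(H)=t_{ij}^\perp$ for all $i,j$.
\item $\sum_{i\le (d-1)/2}Z_{ij}(H)\le q^{-m}V_j\,|\mC^\perp|$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissibility follows from~\eqref{eq:sandwich}. For $x\in\F_q^n$ we have
\[
\sum_{u\in\F_q^m}\chi(uH\cdot x)K_j^m(\wH(u))=\sum_{\wH(s)=j}\ \sum_{u\in\F_q^m}\chi\big(u\cdot(Hx^\top+s)\big).
\]
The right-hand side is $q^m$ if $\wH(Hx^\top)=j$ and is zero otherwise. Summing over all $x$ of weight $i$ gives (1).

The vectors with a given local syndrome form a coset of $\ker H$, which is a union of $q^{-m}|\mC^\perp|$ cosets of $\mC$. Each coset of $\mC$ contains at most one vector of weight at most $(d-1)/2$. There are $V_j$ syndromes of weight $j$, which gives (2).
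\end{proof}

\begin{remark}
Part (1) is the MacWilliams identity for a coordinate partition~\cite{Simonis}, applied to the code of all pairs $(x,Hx^\top)$. The case $j=0$ of part (2) is the sphere-packing bound of Wang, Zhang and Lin~\cite{WZL}. That case only says $m\le n-\dim\mC$ when $d=3$, so the exact result for this distance rests on the non-zero syndromes. The observation that sparse checks produce light syndromes goes back to Gallager~\cite{Gallager}.
\end{remark}

The next lemma applies to all admissible arrays, whether or not they come from a matrix. This is what will allow us to evaluate the linear program.

\begin{lemma}\label{lem:moments}
Let $(t_{ab})$ be admissible. Then $t_{00}^\perp=1$, $t_{0j}^\perp=0$ for $j\ge1$, and
\begin{equation}\label{eq:first}
\sum_jt_{1j}^\perp=(q-1)n,\qquad \sum_jj\,t_{1j}^\perp=\sum_aa\,t_{a1}\le(q-1)(r+1)m.
\end{equation}
If moreover $t_{10}^\perp=0$ and $t_{1j}^\perp\ge0$ for all $j$, then
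\begin{equation}\label{eq:second}
t_{20}^\perp\ge\frac{q-1}{2}\Big(rn-3(r+1)\big(m(r+1)-n\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The values of $t_{0j}^\perp$ follow from~\eqref{eq:orth}, because $V_b=K_b^m(0)$. The same identity gives
\[
\sum_jK_c^m(j)\,t_{1j}^\perp=\sum_aK_1^n(a)\,t_{ac}.
\]
Taking $c=0$ and then $c=1$, and using~\eqref{eq:K12}, we get the two equalities in~\eqref{eq:first}. The inequality holds since $t_{a1}=0$ for $a>r+1$ and $V_1=(q-1)m$.

Now draw $(a,b)$ with probability $q^{-m}t_{ab}$, and set $X=K_1^n(a)$ and $Y=K_1^m(b)$. The variable $b$ is binomial with parameters $m$ and $1-1/q$, so $\E[Y^2]=(q-1)m$. We have $\E[X]=t_{10}^\perp=0$ and, by~\eqref{eq:first},
\[
\E[XY]=t_{11}^\perp\ge\sum_j(2-j)\,t_{1j}^\perp\ge(q-1)\big(2n-(r+1)m\big).
\]
Expanding $\E[(X-(r+1)Y)^2]\ge0$ yields
\[
\E[X^2]\ge(q-1)(r+1)\big(4n-3(r+1)m\big).
\]
By~\eqref{eq:K12} we have $2t_{20}^\perp=\E[X^2]-(q-1)n$, and~\eqref{eq:second} follows.
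\end{proof}

\section{Applications}\label{sec:appl}

We first turn Theorem~\ref{thm:dual} into a linear program. We then identify parameter ranges in which the resulting bound is attained.

\subsection{An LP Bound from Local Syndromes}

The number of rows of a local matrix is not determined by the code parameters, so we use one program for each possible value. There are at most $n$ programs, each with $O(n^2)$ variables and constraints.

\begin{theorem}[LP bound]\label{thm:lp}
For $m_0\le m\le n$, let $\mu_m$ be the minimum of $\mu=\sum_{a=0}^nw_a$ over the real numbers $w_a$ and $t_{ab}$ that satisfy the following constraints, with $\mu_m=\infty$ if there are none:
\begin{itemize}
\item[(i)] $(t_{ab})$ is admissible,
\item[(ii)] $w_0=1$, $w_1=0$, and $w_a\ge\sum_bt_{ab}$ for $0\le a\le n$,
\item[(iii)] $\sum_aK_i^n(a)w_a\ge0$ for $1\le i\le n$, with equality for $i<d$,
\item[(iv)] $t_{ij}^\perp\ge0$ for all $i,j$, and $t_{10}^\perp=0$,
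\item[(v)] $\sum_{i\le(d-1)/2}t_{ij}^\perp\le q^{-m}V_j\,\mu$ for $0\le j\le m$.
\end{itemize}
Let $\mu^*=\min_m\mu_m$ and $\kLP=n-\lceil\log_q\mu^*\rceil$. Then
\[
k_q(n,d,r)\le\kLP\le\min\{\kG,\ n-m_0\}.
\]
\end{theorem}

\begin{proof}
Take a non-degenerate code $\mC$ attaining $k_q(n,d,r)$ and a local matrix $H$. Let $(w_a)$ be the weight distribution of $\mC^\perp$ and let $t_{ab}=T_{ab}(H)$. Constraint (ii) holds because $\mC$ is non-degenerate and $u\mapsto uH$ is an injection into $\mC^\perp$. Constraint (iii) follows from the classical MacWilliams identities. The others follow from Theorem~\ref{thm:dual} and the fact that $H$ has no zero column. Thus $\mu^*\le|\mC^\perp|$, which is the first inequality.

Now take any feasible point. By (i) and (ii) we have $\mu\ge q^m$, so $\kLP\le n-m_0$. In Theorem~\ref{thm:gjr} set $a_{ij}=iw_i/n$. Then $\bar a_s=w_s$, and the coefficient of $w_s$ in $a_{ij}^\perp$ is
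\[
\frac{q-1}{q}K_i^n(s)-\frac{(q-1)(n-s)K_i^n(s+1)+(q-2)sK_i^n(s)+sK_i^n(s-1)}{qn}.
\]
By~\eqref{eq:diff} this equals $iK_i^n(s)/n$. Therefore
\begin{equation}\label{eq:sym}
a_{ij}^\perp=\frac in\sum_sK_i^n(s)w_s,
\end{equation}
and (iii) gives the conditions on $a_{ij}^\perp$. By (i), (ii), (iv) and~\eqref{eq:first},
\[
\sum_{s\le r+1}sw_s\ge\sum_aa\,t_{a1}=\sum_jj\,t_{1j}^\perp\ge\sum_jt_{1j}^\perp=(q-1)n.
\]
So $(a_{ij})$ is feasible with objective value $\mu$. Hence $\nu^*\le\mu^*$ and $\kLP\le\kG$.
\end{proof}

For long codes the two programs are far apart.

\begin{proposition}\label{prop:gap}
If $n-\lceil\sqrt n\,\rceil\ge d$, then $\kG\ge\kopt(n-\lceil\sqrt n\,\rceil,d)$. Consequently, for fixed $q,d,r$ we have $\kG-\kLP\ge n/(r+1)-O(\sqrt n)$.
\end{proposition}

\begin{proof}
Let $h=\lceil\sqrt n\,\rceil$. Take a non-degenerate code attaining $\kopt(n-h,d)$ and append $h$ copies of one coordinate. The dual weight distribution $(w_i)$ of the new code satisfies $2w_2\ge(q-1)h(h+1)\ge(q-1)n$. By~\eqref{eq:sym} and the MacWilliams identities, $a_{ij}=iw_i/n$ is feasible in Theorem~\ref{thm:gjr}. This proves the first claim. The second follows from Lemma~\ref{lem:gv} and $\kLP\le n-m_0$.
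\end{proof}

\begin{remark}\label{rem:kx}
The program of Kang and Xiong~\cite{KX} maximizes $\sum_iA_i$ over distance distributions with $A_0=1$, subject to homogeneous linear constraints involving auxiliary variables. These constraints can be appended to ours by scaling all their variables by $\mu$ and setting $\mu A_i=\sum_aK_i^n(a)w_a$. Since then $\sum_iA_i=q^n/\mu$, the resulting dimension bound is at least as strong as both. We do not claim that (i)--(v) alone dominate~\cite{KX} outside the ranges in which they are shown below to be exact.
\end{remark}

\subsection{Distances Three and Four}

Given $m\le\rho$, we call the first $m$ entries of a vector in $\F_q^\rho$ its \emph{head} and the other entries its \emph{tail}. Suppose that the first $m$ rows of a $\rho\times n$ matrix have weight at most $r+1$ and that no column has zero head. Then the kernel of the matrix has locality $r$ and dimension at least $n-\rho$.

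\begin{theorem}\label{thm:d3}
Let $d=3$, and let $q$, $r$ and $n\ge3$ be arbitrary. Let $\rho_0$ be the least $\rho$ for which there are integers $1\le m\le\rho$ and $x_1,\dots,x_m$ with
\begin{equation}\label{eq:d3}
0\le x_j\le\binom mj(q-1)^{j-1}q^{\rho-m},\qquad\sum_jx_j=n,\qquad\sum_jjx_j\le m(r+1).
\end{equation}
Then $k_q(n,3,r)=\kLP=n-\rho_0$.
\end{theorem}

\begin{proof}
Take a feasible point of value $\mu^*$ and put $\rho=\lceil\log_q\mu^*\rceil\ge m$. By (iv), (v) and Lemma~\ref{lem:moments}, the real numbers $x_j=t_{1j}^\perp/(q-1)$ satisfy~\eqref{eq:d3}. Under the first two conditions, $\sum_jjx_j$ is minimized by filling $x_1,x_2,\dots$ in this order, and this choice is integral. Hence $\rho\ge\rho_0$, that is, $\kLP\le n-\rho_0$.

By Theorem~\ref{thm:lp}, it remains to construct a code from a solution of~\eqref{eq:d3} with $\rho=\rho_0$. The upper bound on $x_j$ is the number of projective points of $\F_q^\rho$ whose head has weight $j$. So there is a set $P$ of $n$ points with non-zero heads of total weight at most $m(r+1)$. For $a\in[m]$, let $y_a$ count the points of $P$ whose $a$th entry is non-zero. Choose $P$ so that $\sum_ay_a^2$ is minimal.

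We use the balancing argument of Katona~\cite{Katona}. Suppose that $y_a\ge y_b+2$. Exchanging entries $a$ and $b$ is a bijection from the points that are non-zero at $a$ and zero at $b$ to those that are zero at $a$ and non-zero at $b$. The set $P$ has more points of the first kind than of the second, so one of them has its image outside $P$. Replacing this point by its image preserves the head weights and decreases $\sum_ay_a^2$, a contradiction.

Thus the $y_a$ differ by at most one. Their mean is at most $r+1$, so each is at most $r+1$. The matrix whose columns represent the points of $P$ therefore defines a code of locality $r$, distance at least $3$ and dimension at least $n-\rho_0$.
\end{proof}

Table~\ref{tab} lists some instances. The column ``SH exact'' is the second bound of Theorem~\ref{thm:old}, evaluated with the exact value $\kopt(n,3)=n-\lceil\log_q((q-1)n+1)\rceil$. The last column comes from Proposition~\ref{prop:gap}.

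\begin{table}[h!]
\caption{Bounds on the dimension for $d=3$}\label{tab}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$q$ & $n$ & $r$ & $\kLP$ (attained) & SH exact & gen. Singl. & $\kG$\\ \hline\hline
2 & 100 & 4 & \textbf{77} & 78 & 79 & $\ge83$\\ \hline
3 & 100 & 3 & \textbf{73} & 74 & 74 & $\ge85$\\ \hline
4 & 100 & 4 & \textbf{78} & 79 & 79 & $\ge85$\\ \hline
5 & 120 & 5 & \textbf{98} & 99 & 99 & $\ge105$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
We compare with the program of~\cite{GJR} and not with the tables in its preprint version, since some entries of those tables are below the true optimum. For example, they list $k\le6$ for $(q,n,d,r)=(2,12,3,3)$, whereas $\rho=5$, $m=3$, $x_1=12$ in~\eqref{eq:d3} gives a code of dimension at least~$7$.
\end{remark}

For binary codes of distance four we sort the columns by their heads in the same way, and use in addition that they form a sum-free set.

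\begin{theorem}\label{thm:d4}
Let $c=\lceil\log_2(r+1)\rceil$, and for $\rho\ge2$ put
\[
F(\rho)=\begin{cases}2^{\rho-1}&\text{if }\rho\le c+1,\\[1mm]
\max\left\{(\rho-c)(r+1),\ \left\lfloor\dfrac{(\rho-c+1)(r+1+2^c)}{3}\right\rfloor\right\}&\text{if }\rho\ge c+2.\end{cases}
\]
Then $k_2(n,4,r)=n-\min\{\rho\ge2\mid F(\rho)\ge n\}$ for all $n\ge4$ and $r\ge1$.
\end{theorem}

\begin{proof}
For $\rho\ge c+2$ write $m=\rho-c+1\ge3$ and $s=2^{\rho-m}=2^{c-1}$. Then $s<r+1\le2s$, and the two terms in $F(\rho)$ are $(m-1)(r+1)$ and $\lfloor m(r+1+2s)/3\rfloor$.

We first construct matrices with $\rho$ rows and $F(\rho)$ columns; smaller lengths follow by deleting columns. The columns will be distinct and have heads of odd weight, so any three are independent. For $\rho\le c+1$, take heads of length $2$ and weight $1$ with all possible tails. The first two rows have weight $2^{\rho-2}<r+1$. For $\rho\ge c+2$, the first term is obtained from heads of length $m-1$ and weight $1$, each with $r+1$ of the $2s$ tails.

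For the second term use heads of length $m$, and start with all $ms$ columns of head weight $1$. Let $e=r+1-s\le s$. Write the sequence $1,\dots,m$ a total of $e$ times and cut off $\lfloor me/3\rfloor$ consecutive triples. Use these triples as the supports of further heads. Each index, and hence each triple, is used at most $e$ times. So the tails can be chosen to make the columns distinct, and the first $m$ rows have weight at most $s+e=r+1$. There are $ms+\lfloor me/3\rfloor=\lfloor m(r+1+2s)/3\rfloor$ columns.

Conversely, let $P\subseteq\F_2^\rho$ be the set of columns of a parity-check matrix of a code of dimension $n-\rho$, distance at least $4$ and locality $r$. Then $|P|=n$ and $P\cap(P+p)=\emptyset$ for all $p\in P$. Therefore
\begin{equation}\label{eq:half}
|P\cap X|\le|X|/2\quad\text{whenever }X+p=X\text{ for some }p\in P.
\end{equation}
In particular $P$ contains at most half of any subspace, which settles the case $\rho\le c+1$.

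Let $\rho\ge c+2$ and assume $n>(m-1)(r+1)$. We must show that $3n\le m(r+1+2s)$. A local matrix has at least $m$ rows, and we take $m$ of them as the first rows of the parity-check matrix. If $m=3$, at most $2^{\rho-2}=2s$ columns have first entry zero, so $n\le r+1+2s$ as required.

Let $m\ge4$ and let $x_j$ count the columns of head weight $j$, so that $\sum_jjx_j\le m(r+1)$. If $x_0=x_2=0$, then $3n\le2x_1+\sum_jjx_j\le m(r+1+2s)$ and we are done. If $x_0>0$, then by~\eqref{eq:half} every head occurs at most $s/2$ times, so $2x_0+x_1\le s+ms/2\le(m-1)s$. If $x_0=0$ and some head has support $\{a,b\}$ of size two, then by~\eqref{eq:half} the heads with supports $\{a\}$ and $\{b\}$ occur at most $s$ times in total. So again $2x_0+x_1\le(m-1)s$. In both cases
\[
2n\le2x_0+x_1+\sum_jjx_j\le(m-1)s+m(r+1).
\]
With $n>(m-1)(r+1)$ this gives $(m-2)(r+1)<(m-1)s$. Since $m(m-1)\le(m+3)(m-2)$, we get $m(r+1)\le(m+3)s$. Hence
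\[
6n\le3(m-1)s+(m+3)s+2m(r+1)=2m(r+1+2s).\qedhere
\]
\end{proof}

\subsection{Distances Five and Six}

For linear codes with disjoint local checks of weight $r+1$ and $d\ge5$, the sphere-packing bound reads $|\mC|\le q^{rn/(r+1)}/(1+(q-1)rn/2)$. The resulting dimension is known to be attained in special families; see~\cite{WZL,FS} and the references there. We show that, for every $q$ and $r$, our program gives essentially this value for arbitrary recovery sets, and that the value is almost always attained. We use parity-check matrices of the same shape as in those papers.

\begin{definition}
A \emph{block} in $\F_q^g$ is a tuple $(v_0,\dots,v_r)$ of affinely independent vectors. Its \emph{differences} are the $\beta:=\binom{r+1}{2}$ vectors $v_i-v_j$ with $j<i$, and its \emph{space} is their span. A family of blocks is \emph{separated} if no difference of one member lies in the space of another.
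\end{definition}

\begin{lemma}\label{lem:blocks}
Let $(v_0^l,\dots,v_r^l)$, $l\in[b]$, be a separated family in $\F_q^g$. Let $\mathcal P$ be the code of all $(x_i^l)\in\F_q^{b(r+1)}$ with $\sum_ix_i^l=0$ for every $l$. Then the kernel of the map
\[
\sigma:\mathcal P\to\F_q^g,\qquad x\mapsto\sum_{l,i}x_i^lv_i^l,
\]
has distance at least $6$.
\end{lemma}

\begin{proof}
A non-zero part $x^l$ has weight at least $2$. It contributes to $\sigma(x)$ a non-zero vector in the space of block $l$, and this vector is a multiple of a difference if $x^l$ has weight $2$. A non-zero word of weight at most $5$ in the kernel would thus have exactly two non-zero parts, one of weight $2$. This contradicts separation.
\end{proof}

We obtain large separated families by Wilson's cyclotomic method~\cite{Wilson}, combined with Weil's bound as in~\cite{BP}. One cyclotomic class is set aside for the vectors that are not multiples of differences.

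\begin{lemma}\label{lem:packing}
For fixed $q$ and $r$ there is $0<\gamma<1$ such that, for all large $g$, the space $\F_q^g$ contains a separated family of at least $(1-q^{-\gamma g})\,q^g/((q-1)\beta)$ blocks.
\end{lemma}

\begin{proof}
Put $h=q^{r-1}$, $\kappa=2h+2$, $\ell=\lfloor g/(3\kappa)\rfloor$, $Q=q^{\kappa\ell}$ and $E=(q^\ell-1)/(q-1)$. Since $E$ divides $(Q-1)/(q-1)$, the discrete logarithm gives a surjective homomorphism $\varphi:\F_Q^*\to\Z/E\Z$ that vanishes on $\F_q^*$.

We claim that for every $Y\subseteq\F_Q$ with $1\le|Y|\le h$ and all residues $(c_y)_{y\in Y}$, some $x\notin Y$ satisfies $\varphi(x-y)=c_y$ for all $y\in Y$. Let $\zeta$ be a primitive complex $E$th root of unity and let $\psi=\zeta^\varphi$. The number of such $x$, multiplied by $E^{|Y|}$, equals
\[
\sum_{(j_y)\in\{0,\dots,E-1\}^Y}\zeta^{-\sum_yj_yc_y}\sum_{x\notin Y}\psi\Big(\prod_{y\in Y}(x-y)^{j_y}\Big).
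\]
The term with all $j_y=0$ is at least $Q-h$. Weil's bound~\cite[Theorem~5.41]{LN} states that $|\sum_{x\in\F_Q}\psi(f(x))|\le(h-1)\sqrt Q$ if $f$ is monic, is not an $E$th power, and has at most $h$ distinct roots; here $\psi(0)=0$. So every other term has absolute value at most $(h-1)\sqrt Q+h$. The total is at least $Q-2hE^h\sqrt Q$. This is positive for large $g$, because $\sqrt Q>q^\ell E^h$.

Now take $\beta$ distinct non-zero residues $c_{ij}$, $0\le j<i\le r$. Let $v_0=0$ and choose $v_1,\dots,v_r$ in turn, applying the claim to the $\F_q$-span $Y_i$ of $v_0,\dots,v_{i-1}$. We require $v_i\notin Y_i$, $\varphi(v_i-v_j)=c_{ij}$ for $j<i$, and $\varphi(v_i-y)=0$ for all other $y\in Y_i$. This gives a block. Every non-zero vector of its space $U$ is an $\F_q$-multiple of some $v_i-y$ with $y\in Y_i$. Hence on $U\setminus\{0\}$ the map $\varphi$ equals $c_{ij}$ on the multiples of $v_i-v_j$ and vanishes elsewhere.

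Construct such a block for each of $\lfloor(E-1)/\beta\rfloor$ disjoint sets of non-zero residues. Multiply each block by every $\lambda$ in a set of representatives of $\ker\varphi/\F_q^*$. To see that this family is separated, suppose that $\lambda(v_i-v_j)$ lies in the space $\lambda'U'$ of a member. The value of $\varphi$ forces the two sets of residues to coincide, so $U'=U$. It also forces $(\lambda/\lambda')(v_i-v_j)$ to be an $\F_q$-multiple of $v_i-v_j$, so $\lambda=\lambda'$. The family has size
\[
\left\lfloor\frac{E-1}{\beta}\right\rfloor\frac{Q-1}{(q-1)E}\ge\left(1-\frac\beta E\right)\frac{Q-1}{(q-1)\beta}.
\]

By the partial spread construction of~\cite{Beutelspacher}, $\F_q^g$ contains at least $(q^g-Q^2)/(Q-1)$ subspaces of dimension $\kappa\ell$ that pairwise meet in $\{0\}$. Placing a copy of our family in each gives a separated family. Since $Q^3\le q^g$, its size is at least $(1-\beta/E)(1-q^{-g/3})\,q^g/((q-1)\beta)$. As $E\ge q^{\ell-1}$, we may take $\gamma=1/(4\kappa)$.
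\end{proof}

\begin{theorem}\label{thm:d56}
Fix $q$, $r$ and $d\in\{5,6\}$, and let $\gamma$ be as in Lemma~\ref{lem:packing}. For all but $O(N^{1-\gamma})$ of the lengths $n\le N$ we have
\[
k_q(n,d,r)=\kLP=n-\left\lceil\frac{n}{r+1}\right\rceil-\left\lceil\log_q\frac{(q-1)rn}{2}\right\rceil.
\]
Moreover, $\kLP\le k_q(n,d,r)+1$ for all large $n$.
\end{theorem}

\begin{proof}
Let $n$ be large, and put $L=(q-1)rn/2$ and $c=3(q-1)(r+1)^2/2$. For $m=m_0+i$ we have $m(r+1)-n\le(i+1)(r+1)$. Constraint (v) with $j=0$ and inequality~\eqref{eq:second} give
\[
\mu_m\ge q^{m_0+i}\max\{1,\ L-c(i+1)\}.
\]
For $i\ge1$ this is at least $q^{m_0}L$. Indeed, either $c(i+1)\le L/2$ and $q^i\ge2$, or $q^i\ge2^{L/(2c)-1}\ge L$. Thus $\mu^*\ge q^{m_0}(L-c)$.

Let $g=\lceil\log_q(L+3L^{1-\gamma})\rceil$. Then
\[
(1-q^{-\gamma g})q^g\ge(1-L^{-\gamma})(L+3L^{1-\gamma})\ge L+c\ge(q-1)\beta m_0.
\]
Lemmas~\ref{lem:blocks} and~\ref{lem:packing} give a linear code of length $m_0(r+1)$, locality $r$, distance at least $6$ and codimension at most $m_0+g$. Shortening it to length $n$ and applying Theorem~\ref{thm:lp}, we obtain
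\[
\lceil\log_q(L-c)\rceil\le n-m_0-\kLP\le n-m_0-k_q(n,d,r)\le\lceil\log_q(L+3L^{1-\gamma})\rceil.
\]
The outer terms differ by at most one. Both equal $\lceil\log_qL\rceil$ unless a power of $q$ lies in $[L-c,\,L+3L^{1-\gamma}]$. A given power $q^j$ does so for $O(q^{(1-\gamma)j})$ values of $n$, and we conclude by summing over $q^j=O(N)$.
\end{proof}

\section{A Reduction to Disjoint Repair Groups}

We now turn to the hypothesis of the LP bound in~\cite{HTB,ABHMT}. In this section codes need not be linear, and we no longer assume $n\ge d$.

\begin{definition}
A \emph{group} of a code $\mC$ is a set $G$ of $r+1$ coordinates such that $\pi_G(\mC)$ has distance at least $2$. The code is \emph{partitioned} if its coordinate set is a disjoint union of groups.
\end{definition}

A partitioned code has locality $r$, and $|\pi_G(\mC)|\le q^r$ for every group $G$. Linear codes that meet the Singleton-type bound are known to be partitioned under mild conditions~\cite[Lemma~3.1]{GXY}. Our results concern the largest codes, whether or not they meet any bound.

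\begin{notation}
Fix one of two classes: all codes, or linear codes. Within this class, let $M(n,d)$ be the largest size of a code of length $n$, distance at least $d$ and locality $r$. Let $D(m,d)$ be the largest size of a partitioned code with $m$ groups and distance at least $d$, with $D(0,d)=1$. We put
\[
\tau=\frac{2r-1}{2r+1}=\frac r{r+1}-\frac1{(r+1)(2r+1)}.
\]
\end{notation}

The next lemma refines the greedy procedure of~\cite{Gopalan,CM}. It splits the coordinates into disjoint groups and a remainder of rate at most $\tau$.

\begin{lemma}\label{lem:structure}
Let $\mC\subseteq\F_q^n$ have locality $r$. There are sets $\emptyset=I_0\subset\dots\subset I_p=I\subseteq[n]$ such that
\begin{enumerate}
\item $|I_j\setminus I_{j-1}|\le2r+1$ and $|\pi_{I_j}(\mC)|\le q^{\lfloor\tau|I_j|\rfloor}$ for $1\le j\le p$,
\item $[n]\setminus I$ is a disjoint union of groups of $\mC$.
\end{enumerate}
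\end{lemma}

\begin{proof}
Let $\Gamma_a=S_a\cup\{a\}$. If $a\notin J$, then passing from $J$ to $J\cup\Gamma_a$ multiplies the size of the projection by at most $q^{|\Gamma_a\setminus J|-1}$. Starting with $J=\emptyset$, perform either of the following steps for as long as possible.
\begin{itemize}
\item If $a\notin J$ and $|\Gamma_a\setminus J|\le r$, add $\Gamma_a$. This adds $u\le r$ coordinates at the cost of a factor at most $q^{u-1}$, and $u-1\le\tau u$.
\item If $a,b\notin J$, $b\notin\Gamma_a$ and $\Gamma_a\cap\Gamma_b\ne\emptyset$, add $\Gamma_a$ and then $\Gamma_b$. This adds $u\le2r+1$ coordinates at the cost of a factor at most $q^{u-2}$, and $u-2\le\tau u$.
\end{itemize}
The exponents are integers, so the resulting chain satisfies (1).

Let $I$ be the final set. For $a\notin I$, the set $\Gamma_a$ has size $r+1$ and is disjoint from $I$. Moreover, for $a,b\notin I$, the condition $\Gamma_a\cap\Gamma_b\ne\emptyset$ implies $b\in\Gamma_a$. Take $a\notin I$, $b\in\Gamma_a$ and $c\in\Gamma_b$. Since $c\in\Gamma_c\cap\Gamma_b$, we have $b\in\Gamma_c$. Then $b\in\Gamma_a\cap\Gamma_c$, so $c\in\Gamma_a$. Thus $\Gamma_b\subseteq\Gamma_a$, and the two sets are equal. The distinct sets $\Gamma_a$ with $a\notin I$ therefore partition $[n]\setminus I$. In each of them every coordinate is determined by the others, so they are groups.
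\end{proof}

\begin{theorem}\label{thm:fixed}
Let $q,r,d$ and $N\ge1$ be arbitrary, and consider either class of codes. For all but at most
\[
(2r+1)\,d\,\log_q\big(q(r+1)N\big)
\]
values of $m\in[N]$, every code attaining $M(m(r+1),d)$ is partitioned. In particular, $M(m(r+1),d)=D(m,d)$ for these $m$.
\end{theorem}

\begin{proof}
Let $f(m)=rm-\log_qD(m,d)$, so that $f(0)=0$. Shortening on one group shows that $f$ is non-decreasing. Applying Lemma~\ref{lem:gv} to a product of $N$ parity-check codes of length $r+1$ gives $f(N)\le d\log_q(q(r+1)N)$.

Call $m$ \emph{exceptional} if some largest code $\mC$ of length $m(r+1)$ is not partitioned. The set $I$ of Lemma~\ref{lem:structure} then has size $i(r+1)$ with $1\le i\le m$. Since $\tau(r+1)=r-1/(2r+1)$, shortening on $I$ gives
\[
D(m,d)\le|\mC|\le q^{ri-i/(2r+1)}D(m-i,d).
\]
Equivalently, $i\le(2r+1)(f(m)-f(m-i))$.

Let $m_1$ be the largest exceptional value in $[N]$, with corresponding $i_1$. Let $m_2$ be the largest exceptional value not exceeding $m_1-i_1$, and so on. The intervals $(m_j-i_j,m_j]$ are disjoint and cover all exceptional values in $[N]$. As $f$ is non-decreasing, their total length is at most $(2r+1)f(N)$.
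\end{proof}

\begin{remark}
Exceptional values do occur. Theorem~\ref{thm:d3} gives $k_2(6,3,2)=3$. If such a code were partitioned, each of its two groups would support a non-zero codeword, necessarily of weight $3$. Both projections would then be repetition codes, and the dimension would be at most~$2$.
\end{remark}

We next let the distance grow linearly with the length. In this regime Roth~\cite{Roth} obtained bounds for disjoint groups with linear recovery functions, and weaker bounds for overlapping ones by shortening as in~\cite{WZL}. Combining shortening with puncturing lets us compare the optimal rates themselves, although neither is known. For $0<\delta<1$ put
\[
R(\delta)=\limsup_{n\to\infty}\frac{\log_qM(n,\lceil\delta n\rceil)}{n},\qquad
\Rp(\delta)=\limsup_{m\to\infty}\frac{\log_qD(m,\lceil\delta m(r+1)\rceil)}{m(r+1)},
\]
and let $h_q$ denote the $q$-ary entropy function.

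\begin{theorem}\label{thm:rate}
For either class of codes and all $q$, $r$ and $0<\delta<1$, we have
\[
\Rp(\delta)\le R(\delta)\le\max\{\Rp(\delta),\ \tau(1-\delta)\}.
\]
In particular, $R(\delta)=\Rp(\delta)$ in each of the following cases:
\begin{enumerate}
\item $\delta\le1-1/q$ and $h_q(\delta)\le1/((r+1)(2r+1))$,
\item $q^{1-\delta}\ge3^{(r+1)(2r+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first inequality is clear. Fix $\varepsilon>0$. There is a constant $c_\varepsilon$ such that every partitioned code in the class, of length $n'\ge0$ and distance at least $\delta n'$, has at most $q^{(\Rp(\delta)+\varepsilon)n'+c_\varepsilon}$ words.

Let $\mC$ have length $n$, distance at least $\delta n$ and locality $r$, and apply Lemma~\ref{lem:structure}. If $I\ne\emptyset$, let $J$ be the first set of the chain with $|J|>(1-\delta)|I|$. Then $|J|\le(1-\delta)|I|+2r+1$. Two distinct words in a fibre of $\pi_J$ differ in fewer than $\delta|I|$ coordinates of $I$, and hence in more than $\delta(n-|I|)$ coordinates outside $I$. So after shortening on $J$ we can delete $I\setminus J$ without identifying any words. What remains is a partitioned code of length $n-|I|$ and distance at least $\delta(n-|I|)$. Therefore
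\[
\log_q|\mC|\le\tau(1-\delta)|I|+2r+(\Rp(\delta)+\varepsilon)(n-|I|)+c_\varepsilon.
\]
This also holds if $I=\emptyset$. Dividing by $n$ and letting $n\to\infty$ and then $\varepsilon\to0$ gives the second inequality.

It remains to show that $\Rp(\delta)\ge\tau(1-\delta)$ in the two cases. As in~\cite{CM,TBF}, we apply Lemma~\ref{lem:gv} to a product of parity-check codes of length $r+1$. In case (1) this code has at most $q^{nh_q(\delta)}$ words of weight at most $\delta n$, so $\Rp(\delta)\ge r/(r+1)-h_q(\delta)\ge\tau$. For case (2), evaluate the weight enumerator of one factor at $z=q^{-r/(r+1)}$:
\[
\frac{(1+(q-1)z)^{r+1}+(q-1)(1-z)^{r+1}}{q}\le\frac{(2qz)^{r+1}}{q}+1\le3^{r+1}.
\]
So at most $3^nz^{-\delta n}$ words of the product have weight at most $\delta n$. This gives $\Rp(\delta)\ge(1-\delta)r/(r+1)-\log_q3\ge\tau(1-\delta)$.
\end{proof}

We close with a nonlinear counterpart of Theorem~\ref{thm:d56} that has no exceptional lengths. We use the theorem of Kabatianskii and Panchenko~\cite{KP}: for a fixed prime power $Q$ and $\ell\to\infty$, there are $Q$-ary codes of length $\ell$, distance at least $3$ and size $(1-o(1))Q^\ell/(1+\ell(Q-1))$.

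\begin{theorem}\label{thm:nonlinear}
For fixed $q$, $r$ and $d\in\{5,6\}$ we have, as $n\to\infty$,
\[
A_q(n,d,r)=(1+o(1))\,\frac{2\,q^{\lfloor rn/(r+1)\rfloor}}{(q-1)rn}.
\]
\end{theorem}

\begin{proof}
Write $L=(q-1)rn/2$ and note that $\lfloor rn/(r+1)\rfloor=n-m_0$. Given $0<\varepsilon<1$, use Lemma~\ref{lem:packing} to fix $Q=q^g$ and a separated family of $b$ blocks with $(q-1)\beta b\ge(1-\varepsilon)Q$. Let $\mathcal P$ and $\sigma$ be as in Lemma~\ref{lem:blocks}. Put $\ell=\lceil m_0/b\rceil$ and let $\mathcal O\subseteq(\F_q^g)^\ell$ be a code as in~\cite{KP}. By averaging, there is $y$ such that the generalized concatenation
\[
\{(x_1,\dots,x_\ell)\in\mathcal P^\ell\mid(\sigma(x_1),\dots,\sigma(x_\ell))\in\mathcal O+y\}
\]
has at least $q^{rb\ell}|\mathcal O|/Q^\ell$ words.

Two of its words with different images differ in at least three components, and in each of these in at least two coordinates. Two distinct words with the same image are at distance at least $6$ by Lemma~\ref{lem:blocks}. Shorten this code on $b\ell-m_0$ groups and then on $m_0(r+1)-n$ further coordinates. We obtain
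\[
A_q(n,6,r)\ge(1-o(1))\frac{q^{n-m_0}}{\ell Q}\ge(1-\varepsilon-o(1))\frac{q^{n-m_0}}{L}.
\]

For the upper bound, let $\mC$ attain $A_q(n,5,r)$. Let $I$ and the groups $G_1,\dots,G_j$ be given by Lemma~\ref{lem:structure}. Then $\mC$ is contained in $\Pi=\pi_I(\mC)\times\prod_l\pi_{G_l}(\mC)$. If $u$ of the groups have a projection with fewer than $q^r$ words, then
\[
|\Pi|\le q^{\lfloor\tau|I|\rfloor+rj}(1-q^{-r})^u,\qquad \lfloor\tau|I|\rfloor+rj\le\frac{rn}{r+1}-\frac{|I|}{(r+1)(2r+1)}.
\]
The exponent is an integer, so $|\Pi|\le q^{n-m_0}$. The lower bound on $|\mC|$ just proved also forces $|I|=O(\log n)$ and $u=O(\log n)$.

On each of the other $j-u$ groups, the projection maps bijectively onto any $r$ of its coordinates. So for each of its words and each pair of coordinates, exactly $q-1$ words differ from it precisely on that pair. Every codeword thus has at least $(q-1)\beta(j-u)=(1-o(1))L$ elements of $\Pi$ at distance $2$. These sets are disjoint for distinct codewords, whence $|\mC|\le(1+o(1))q^{n-m_0}/L$.
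\end{proof}

\section{Discussion and Future Work}

Counting local syndromes gives an LP bound that strengthens the one of~\cite{GJR}. It is exact for $d=3$ and, for fixed $q$ and $r$, for $d\in\{5,6\}$ at almost all lengths. We have not shown that it is exact for $d=4$, where Theorem~\ref{thm:d4} uses an additional argument, or for $d\ge7$. A formula for $d=4$ valid for all $q,n,r$ would determine the largest caps in all finite projective spaces, which is a long-standing open problem.

Theorem~\ref{thm:rate} does not cover low rates over a fixed field. It would be interesting to decide whether $R(\delta)=\Rp(\delta)$ for all $q$, $r$ and $\delta$. A positive answer would reduce the asymptotic theory of LRC codes to the setting of~\cite{HTB,ABHMT}.

\begin{thebibliography}{99}

\bibitem{Gopalan} P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

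\bibitem{TB} I. Tamo and A. Barg, ``A family of optimal locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{CM} V. R. Cadambe and A. Mazumdar, ``Bounds on the size of locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{HTB} S. Hu, I. Tamo, and A. Barg, ``Combinatorial and LP bounds for LRC codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016.

\bibitem{ABHMT} A. Agarwal, A. Barg, S. Hu, A. Mazumdar, and I. Tamo, ``Combinatorial alphabet-dependent bounds for locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{GJR} A. Gruica, B. Jany, and A. Ravagnani, ``Duality and LP bounds for codes with locality,'' arXiv preprint, December 2022; also in \emph{Proc. IEEE Inf. Theory Workshop}, 2023.

\bibitem{GJR2} A. Gruica, B. Jany, and A. Ravagnani, ``LRCs: Duality, LP bounds, and field size,'' \emph{Des. Codes Cryptogr.}, vol.~94, 2026.

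\bibitem{LWX} S. Li, H. Wei, and M. Xiong, ``Moment-based linear programming bounds for locally recoverable codes,'' arXiv:2608.05758, 2026.

\bibitem{KX} M.-H. Kang and M. Xiong, ``Linear programming bounds for locally recovery codes II,'' arXiv:2609.16044, 2026.

\bibitem{HYUS} P. Huang, E. Yaakobi, H. Uchikawa, and P. H. Siegel, ``Binary linear locally repairable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{SKA} M. Shahabinejad, M. Khabbazian, and M. Ardakani, ``A class of binary locally repairable codes,'' \emph{IEEE Trans. Commun.}, vol.~64, 2016.

\bibitem{LXY} Y. Luo, C. Xing, and C. Yuan, ``Optimal locally repairable codes of distance 3 and 4 via cyclic codes,'' arXiv:1801.03623, 2018.

\bibitem{WZL} A. Wang, Z. Zhang, and D. Lin, ``Bounds and constructions for linear locally repairable codes over binary fields,'' arXiv:1701.05989, 2017.

\bibitem{FS} Y. Fu and X. Shan, ``Geometric construction of $k$-optimal locally repairable codes,'' arXiv:2605.31214, 2026.

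\bibitem{Kurz} S. Kurz, ``Bounds on the minimum distance of locally recoverable codes,'' arXiv:2401.00418, 2024.

\bibitem{GXY} V. Guruswami, C. Xing, and C. Yuan, ``How long can optimal locally repairable codes be?,'' arXiv:1807.01064, 2018.

\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Simonis} J. Simonis, ``MacWilliams identities and coordinate partitions,'' \emph{Linear Algebra Appl.}, vol.~216, 1995.

\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{Katona} G. Katona, ``On separating systems of a finite set,'' \emph{J. Combin. Theory}, vol.~1, 1966.

\bibitem{Wilson} R. M. Wilson, ``Cyclotomy and difference families in elementary abelian groups,'' \emph{J. Number Theory}, vol.~4, 1972.

\bibitem{BP} M. Buratti and A. Pasotti, ``Combinatorial designs and the theorem of Weil on multiplicative character sums,'' \emph{Finite Fields Appl.}, vol.~15, 2009.

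\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.

\bibitem{Beutelspacher} A. Beutelspacher, ``Partial spreads in finite projective spaces and partial designs,'' \emph{Math. Z.}, vol.~145, 1975.

\bibitem{Roth} R. M. Roth, ``Asymptotic bounds on the rate of locally repairable codes,'' arXiv:2010.14492, 2020.

\bibitem{TBF} I. Tamo, A. Barg, and A. Frolov, ``Bounds on the parameters of locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{KP} G. A. Kabatianskii and V. I. Panchenko, ``Unit sphere packings and coverings of the Hamming space,'' \emph{Problems Inform. Transmission}, vol.~24, no.~4, pp.~261--272, 1988.

\end{thebibliography}

\end{document}
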